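# Weak-to-Strong Learning Beyond the Correlation Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker with few labeled outcomes often has many unlabeled contexts and two pre-trained representations of them. For linear heads, weak-to-strong (W2S) theory bounds the resulting gain through the correlation dimension of the two representations. We determine the gain for arbitrary Lipschitz heads and every pair of real-analytic representations. The right measure of overlap is the *bracket dimension* $r$, the codimension of the Lie algebra generated by the directions that the representations discard. With $n$ labels, $N$ unlabeled contexts and intrinsic dimensions $d_s\le d_w$, the minimax excess cost at a random context is, in probability and up to a factor $\log^2 n$,

$$n^{-2/(2+r)}+\min\big\{n^{-2/(2+d_s)},\ (n+N)^{-4/(d_w+d_s)}\big\}.$$

The gain is attained by letting teacher and student supervise each other repeatedly. For almost every pair of tanh networks that share $k$ features and each discard at least one direction, $r=k$, even when the correlation dimension is nearly maximal. When the unlabeled contexts cover the context space, $r$ also controls expected decision risk and regret in reinforcement learning.

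## 1 Introduction

Inventory, pricing and routing policies are increasingly built on pre-trained representations of the context. Adapting a representation to a decision problem requires observed outcomes, which are expensive. Contexts without outcomes are cheap.

Ji and Xu (2026) exploit this imbalance by weak-to-strong training. A teacher is fitted to the labels using one representation. A student then learns from the teacher's forecasts using another. For linear logits, they give sufficient conditions for the student to beat a label-only benchmark, and the main condition is a small correlation dimension. Their result compares two particular procedures. The underlying question remains open:

> *Given two representations, how many labels does a good decision require, and how many unlabeled contexts are needed to reach that limit?*

We answer this question without restricting the heads to a parametric family. The answer involves an effect that linear representations cannot exhibit. Consider

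$$\phi_w(x)=(x_2,x_3),\qquad \phi_s(x)=(x_1,\;x_3-x_1x_2).$$

Each map retains two of three dimensions, so their Jacobians share one direction at every point. Now follow the path

$$(0,0,0)\to(a,0,0)\to(a,b,ab)\to(0,b,ab)\to(0,0,ab).$$

The teacher cannot see the first and third moves, and the student cannot see the other two. A task that both can represent is therefore constant along the path. Yet the net displacement is in the shared direction. Repeated exchanges can thus average noise along a direction that both models see.

### 1.1 Our contribution

1. **A minimax characterization.** Theorems 1 and 2 establish the rate in the abstract for every analytic pair of representations. The lower bound holds for all procedures. The upper bound needs only a bounded context density, with no conditional independence, expansion or connectivity assumption. Corollary 1 gives a necessary and sufficient condition for unlabeled contexts to help by a power of $n$.

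2. **An algorithm that attains the gain.** The two models relay lists of labeled scenarios through the unlabeled contexts. The algorithm uses only feature distances and $O(\log n)$ passes. With enough unlabeled data, $D+2$ passes suffice, where $D$ is the context dimension.

3. **Minimal overlap is typical.** Two linear maps of rank $D-1$ share at least $D-2$ dimensions. Theorem 3 shows that typical networks of the same rank share only the features built into both. With one such feature, the rate is $n^{-2/3}$ for every $D$.

4. **Expected risk and sequential decisions.** Theorem 4 builds a state aggregation from unlabeled contexts alone. It remains valid under distribution shift and gives regret bounds with exponent $(r+1)/(r+2)$.

The sharp two-sample rate concerns quantiles of the excess cost over a random context. Our expected-risk bound needs a coverage assumption, and we do not optimize its unlabeled sample size. Constants depend on the representations and may be large.

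### 1.2 Relevant literature

**Contextual optimization.** We use the plug-in formulation of Qi et al. (2025) and the cost assumptions of Ji and Xu (2026). Our final step is a local sample average approximation, as in Bertsimas and Kallus (2020). Rates for a single representation go back to Stone (1982).

**Weak-to-strong generalization.** Burns et al. (2024) documented the phenomenon. Explanations include misfit (Charikar et al. 2024), expansion (Lang et al. 2024) and the correlation dimension (Dong et al. 2025). Recent work studies bias propagation (Yamamoto and Wainwright 2026) and the choice of supervisor (Li and Cai 2026). Hu and Peale (2023) measure the overlap of two classes by a distribution-free mutual VC dimension.

**Learning from two views.** Our algorithm is a form of co-training (Blum and Mitchell 1998). Earlier analyses use conditional independence, expansion (Balcan et al. 2004) or canonical correlations (Kakade and Foster 2007). The closest algorithm is alternating diffusion (Lederman and Talmon 2018), which recovers a common variable when the views are conditionally independent given it. Singh et al. (2008) obtain rates in both sample sizes under a cluster assumption. We know of no earlier minimax characterization for two nonlinear representations.

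**Tools.** That brackets govern reachability is the Chow–Rashevskii theorem, and our rank argument follows Krener (1974). The same geometry governs generalized Radon transforms (Christ et al. 1999, Tao and Wright 2003). We also use region growing (Awerbuch 1985). A geometric-mean sampling threshold like ours is known for bipartite block models (Feldman et al. 2015, Florescu and Perkins 2016).

**Organization.** Section 2 gives the setting and Section 3 the upper bound. Section 4 gives the lower bound and its consequences. Section 5 treats expected risk and sequential decisions. Remaining proofs are in the appendices.

**Notation.** We write $|\cdot|$ for the sup norm and $\|\cdot\|$ for the Euclidean norm. Constants $c,C$, and those hidden in $\lesssim$, may depend on the feature mappings, the cost and the parameters $\kappa,\lambda$ below. Subscripts show further dependence.

## 2 The Setting

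### 2.1 Problem Setup

**Contextual stochastic optimization.** A context $x\in\mathcal X=[0,1]^D$ has law $\nu$. The outcome $\xi\in\{z_1,\dots,z_K\}$ has conditional law $P^*(x)$. An action $w$ in a Euclidean space costs $c(w,\xi)$. We observe $n$ labeled pairs $(\tilde x_i,\tilde\xi_i)$ and $N$ unlabeled contexts, all independent.

**Performance measure.** The excess cost of a policy $\pi$ at $x$ is

$$e(\pi,x)=\mathbb E[c(\pi(x),\xi)\mid x]-\min_w\mathbb E[c(w,\xi)\mid x].$$

Its mean over $x\sim\nu$ is the excess decision risk $R(\pi)-R^*$.

**The two feature mappings.** The maps $\phi_w,\phi_s:\Omega\to\mathbb R^{d_\phi}$ are real analytic on a connected open set $\Omega\supset\mathcal X$. This includes networks built from tanh, GELU and softmax layers. Their *intrinsic dimensions* $d_w,d_s$ are the maximal ranks of their Jacobians. We name the maps so that $1\le d_s\le d_w$.

Let $\phi$ be either map, with intrinsic dimension $d$. Choose $d$ of its coordinates, denoted $\psi$, whose Jacobian has rank $d$ somewhere. For each $J=\{j_0<\dots<j_d\}\subseteq\{1,\dots,D\}$, define the vector field

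$$X_J=\sum_{i=0}^d(-1)^i\det\Big(\frac{\partial\psi}{\partial x_{J\setminus\{j_i\}}}\Big)\,\partial_{j_i}.\tag{1}$$

By Cramer's rule, these fields span the kernel of the Jacobian of $\phi$ wherever $\psi$ has rank $d$. That set is dense, so they annihilate $\phi$ on all of $\Omega$. They are the directions that $\phi$ discards.

**Definition 1 (bracket dimension).** Let $\mathcal L(x)$ be the span at $x$ of the fields (1) of both mappings and of all their iterated Lie brackets. Set

$$m=\max_{x\in\Omega}\dim\mathcal L(x),\qquad r=D-m.$$

Let $\Omega^*$ be the open set where $\psi_w$ and $\psi_s$ have full rank and $\dim\mathcal L=m$. Its complement in $\Omega$ is null by Fact 1 of Appendix D. On $\Omega^*$, the Leibniz rule shows that $\mathcal L$ depends only on the two kernel distributions.

We always have $r\le d_s$. For linear maps all brackets vanish, and $r$ is the dimension of the intersection of the two row spaces. In the synthetic design of Ji and Xu, this is exactly the correlation dimension.

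### 2.2 The W2S Framework

Let $\mathcal P$ be the pool of all $n+N$ observed contexts. Fix a radius $h$ and an odd number $T$ of passes. A model's forecast at a context is a list of labeled examples, read as the empirical distribution of their outcomes.

**Weak model.** The teacher starts from

$$I_0(x)=\{i:\ |\phi_w(\tilde x_i)-\phi_w(x)|\le h\}.$$

**W2S model.** Put $\phi_j=\phi_s$ for odd $j$ and $\phi_j=\phi_w$ for even $j$. In pass $j$, one model merges the other's forecasts over the pool contexts that it regards as close:

$$I_j(x)=\bigcup\big\{I_{j-1}(y):\ y\in\mathcal P,\ |\phi_j(y)-\phi_j(x)|\le h\big\}.$$

After the last pass, the student chooses

$$\hat\pi_{\rm w2s}(x)=\arg\min_w\sum_{i\in I_T(x)}c(w,\tilde\xi_i).\tag{2}$$

If the list is empty, it optimizes against the uniform outcome distribution. The policy depends on $x$ only through $\phi_s(x)$.

**Strong model.** The label-only policy $\hat\pi_s$ applies (2) to the list $\{i:|\phi_s(\tilde x_i)-\phi_s(x)|\le h\}$.

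## 3 Analysis of the W2S Framework

### 3.1 Blanket assumptions

**Assumption 1 (cost function).** Each $c(\cdot,z_k)$ is $\mu$-strongly convex and $L$-smooth. Its gradient has norm at most $G$ at every action that is optimal for some outcome distribution.

**Assumption 2 (contexts).** The law $\nu$ has a Lebesgue density bounded above by $\kappa$.

**Assumption 3 (informative representations).** For all $x,x'$ in a set of full $\nu$-measure, and for both $\phi\in\{\phi_w,\phi_s\}$,

$$\mathrm{TV}\big(P^*(x),P^*(x')\big)\le\lambda\,|\phi(x)-\phi(x')|+\rho .$$

Assumption 3 holds whenever each representation has a $\lambda$-Lipschitz head within $\rho/2$ of the truth. Here $\lambda>0$ is fixed. An *instance* is a pair $(\nu,P^*)$ satisfying Assumptions 2 and 3.

### 3.2 W2S upper bound

**Theorem 1.** *Let $\delta\in(0,1)$, $n\ge2$ and $N\ge0$. There are $h$ and $T\le C_\delta\log n$ such that, for every instance, with probability at least $1-\delta$ over the data and an independent $x\sim\nu$,*

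$$e(\hat\pi_{\rm w2s},x)\le C_\delta T^2\Big(n^{-2/(2+r)}+(n+N)^{-4/(d_w+d_s)}+\rho^2\Big).$$

*If $N\ge C_\delta n^{D/(2+r)}$, one can take $T\le D+2$.*

The three terms have separate sources.

1. The label term is the rate of an $r$-dimensional problem.
2. The unlabeled term is the cost of finding contexts that look alike to one model. It involves the average of the two intrinsic dimensions and does not involve $D$.
3. The approximation term grows only quadratically in the number of passes.

### 3.3 Proof of Theorem 1

Partition the feature space into cubes of side $h$. Their nonempty preimages in $\mathcal X$ under $\phi_w$ and $\phi_s$ are the *weak cells* and *strong cells*. By Fact 3, they number at most

$$A=Ch^{-d_w}\qquad\text{and}\qquad B=Ch^{-d_s}.$$

An *atom* is a nonempty intersection of a weak cell, a strong cell and a grid cube of side $h$ in $\mathcal X$. The maps are Lipschitz on $\mathcal X$, so there are at most $Ch^{-D}$ atoms.

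**Step 1: from lists to decisions.**

**Lemma 1.** *Let $I$ be a list determined by $x$ and the observed contexts. Suppose $\mathrm{TV}(P^*(\tilde x_i),P^*(x))\le b$ for all $i\in I$. Then rule (2), applied to $I$, satisfies*

$$\mathbb E[e\mid\text{all contexts}]\lesssim b^2+\frac1{1+\#I}.$$

*Proof.* Let $w^*$ be optimal at $x$, and let $g$ be the average of $\nabla c(w^*,\tilde\xi_i)$ over $I$. Strong convexity and smoothness give $e\le L\|g\|^2/(2\mu^2)$. The summands are conditionally independent and bounded by $G$. Their means have norm at most $2Gb$, because the mean under $P^*(x)$ is zero. For an empty list, the same argument gives $e\le LG^2/(2\mu^2)$. ∎

For $Y\sim\mathrm{Bin}(n,p)$ we have $\mathbb E[1/(1+Y)]\le1/(np)$. Summing over strong cells with $h=n^{-1/(2+d_s)}$ therefore gives

$$\mathbb E\,e(\hat\pi_s,x)\lesssim n^{-2/(2+d_s)}+\rho^2.\tag{3}$$

For $I_T(x)$, Lemma 1 applies with $b=(T+1)(\lambda h+\rho)$. It remains to show that this list is long.

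**Step 2: an ideal walk spreads in $m$ dimensions.** Let $t=D+1$ and draw $x_0\sim\nu$. For $j=1,\dots,t$, draw $x_j$ from $\nu$ conditioned on the cell of $x_{j-1}$. Use the strong cell for odd $j$ and the weak cell for even $j$. Every $x_j$ has law $\nu$.

**Lemma 2.** *For each $\delta>0$ there are $c_\delta,h_\delta>0$ with the following property. Let $h\le h_\delta$, let $\nu$ satisfy Assumption 2, and let $\Gamma(x)$ be a union of strong cells depending measurably on $x$. Then*

$$\mathbb P\big(x_t\in\Gamma(x_0),\ \nu(\Gamma(x_0))\le c_\delta h^r\big)\le\delta.$$

**Step 3: a small pool keeps up with the walk.** Take $M$ independent contexts from $\nu$, independent of the walk. Join two strong cells if they contain sampled contexts that lie in a common weak cell. Let $\Gamma_R(x)$ be the union of the strong cells within graph distance $R$ of the cell of $x$.

**Lemma 3.** *For $h\le1/2$, we have $\mathbb P(x_t\notin\Gamma_R(x_0))\le\delta$ in each of the following cases:*

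- *(a) $M\ge C_\delta h^{-(d_w+d_s)/2}$ and $R\ge C_\delta\log(1/h)$;*
- *(b) $M\ge C_\delta h^{-D}$ and $R\ge\lfloor t/2\rfloor$.*

Both lemmas are proved in Appendix A.

**Step 4: combining the pieces.** Build the graph from the unlabeled contexts and the first $\lfloor n/2\rfloor$ labeled contexts, so that $M\ge(n+N)/3$. Set $T=2R+1$.

Suppose $\tilde x_i\in\Gamma_R(x)$. Then there is a sequence

$$\tilde x_i,\ y_1,\ y_1',\ \dots,\ y_k,\ y_k',\ x,\qquad k\le R,$$

whose consecutive points share strong and weak cells alternately, and all of whose points but $x$ are in the pool. We have $i\in I_0(\tilde x_i)$, and lists at pool points only grow. Hence $i\in I_T(x)$.

Choose

$$h=\max\big\{n^{-1/(2+r)},\ C_\delta(n+N)^{-2/(d_w+d_s)}\big\},$$

and take the smallest $R$ allowed by Lemma 3(a). We may assume $h\le\min\{h_\delta,1/2\}$, since otherwise the theorem follows from the boundedness of $e$. By Lemmas 2 and 3, the event $\mathcal E=\{\nu(\Gamma_R(x))>c_\delta h^r\}$ has probability at least $1-2\delta$.

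The remaining labeled contexts are independent of $\Gamma_R(x)$. Lemma 1 thus gives

$$\mathbb E[e\,\mathbf 1_{\mathcal E}]\lesssim T^2(h^2+\rho^2)+\frac1{c_\delta nh^r}\le C_\delta T^2(h^2+\rho^2).$$

Markov's inequality and a rescaling of $\delta$ prove the first claim. For the second, use $h=n^{-1/(2+r)}$ and Lemma 3(b). ∎

## 4 Benchmark Bounds and W2S Performance

### 4.1 A lower bound for all procedures

Write

$$\varepsilon(n,N)=n^{-2/(2+r)}+\min\big\{n^{-2/(2+d_s)},\ (n+N)^{-4/(d_w+d_s)}\big\}.$$

**Theorem 2.** *Suppose that two outcomes have different optimal actions, and that $\kappa$ exceeds a constant depending only on the feature mappings. For all $n\ge1$, $N\ge0$ and every procedure $\hat\pi$, some instance with $\rho=0$ satisfies*

$$\mathbb P\big(e(\hat\pi,x)\ge c\,\varepsilon(n,N)\big)\ge\tfrac14.$$

*The procedure may be randomized, may see the raw contexts, and may know both mappings and the cost.*

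The proof is in Appendix B.

### 4.2 The overlap of typical networks

**Theorem 3.** *Let $\zeta:\Omega\to\mathbb R^k$ be any analytic map of maximal rank $k$, and let $k\le d_s\le d_w\le D-1$. Consider*

$$\phi_w=\big(\zeta,\ V_w\tanh(W_wx+b_w)\big),\qquad\phi_s=\big(\zeta,\ V_s\tanh(W_sx+b_s)\big),$$

*where the networks have at least $2D$ hidden units and have $d_w-k$ and $d_s-k$ outputs. For Lebesgue-almost every choice of weights, the intrinsic dimensions are $d_w,d_s$, and $r=k$.*

The proof is in Appendix B. The shared features need not be visible coordinates. Composing either representation with an analytic embedding does not change its kernels, so it does not change $r$.

### 4.3 When does W2S outperform?

Fix $\delta<1/4$. Let $\mathfrak M(n,N)$ be the infimum of all $u$ for which some procedure has $\mathbb P(e>u)\le\delta$ on every instance with $\rho=0$. Theorems 1 and 2, together with (3), give the following.

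**Corollary 1.** *Under the hypotheses of Theorem 2, for $n\ge2$,*

$$c\,\varepsilon(n,N)\le\mathfrak M(n,N)\le C_\delta\,\varepsilon(n,N)\log^2n.$$

*In particular, unlabeled contexts can improve on the best label-only procedure by a power of $n$ if and only if*

$$r<d_s\qquad\text{and}\qquad2r+4<d_w+d_s.$$

*In that case the rate $n^{-2/(2+r)}$ is reached, up to logarithms, at $N= n^{(d_w+d_s)/(4+2r)}$, and at no smaller power of $n$.*

For example, take $k=1$ and $d_w=d_s=D-1\ge4$ in Theorem 3. The best label-only rate is $n^{-2/(D-1)}$ up to logarithms, whereas W2S attains $n^{-2/3}$.

**Remark (comparison with the correlation dimension).** Heads that are constant on cells are linear in the cell indicators. The correlation dimension of these indicator features is

$$d_{s\wedge w}=\sum_{a,b}\frac{\nu(a\cap b)^2}{\nu(a)\nu(b)},$$

where $a$ ranges over weak cells and $b$ over strong cells. Let $\nu$ be uniform on a closed ball in $\mathcal X\cap\Omega^*$. Then $\nu(a)\lesssim h^{d_w}$, $\nu(b)\lesssim h^{d_s}$, and at most $Ch^{-D}$ terms are nonzero. Cauchy–Schwarz gives

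$$d_{s\wedge w}\gtrsim h^{-(d_w+d_s-D)}.$$

In the example this is $h^{-(D-2)}$, while the variance term in Step 4 involves only $h^{-1}$. A small correlation dimension is therefore far from necessary for a large gain.

## 5 Expected Risk and Sequential Decisions

Theorem 1 allows an exceptional set of contexts. In a sequential problem, the policy may steer into that set. The next result has no exceptions, even where the Jacobians or brackets degenerate.

Give each pair of pool contexts the length

$$\min\{|\phi_w(y)-\phi_w(y')|,\ |\phi_s(y)-\phi_s(y')|\},$$

and let $\hat d$ be the shortest-path distance. Choose a maximal set of centers in the pool with pairwise $\hat d$-distances greater than $h$. Assign each pool context to a center within distance $h$. Assign every other context to the center of its $\phi_s$-nearest pool context. This divides $\mathcal X$ into *groups* without using any label.

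**Theorem 4.** *There is $\alpha<\infty$, depending only on the feature mappings, such that the following holds for $h\le1/2$. If the pool is an $h^\alpha$-net of $\mathcal X$, there are at most $Ch^{-r}$ groups. Every function that is $\lambda$-Lipschitz in each representation on all of $\mathcal X$ varies by at most $4\lambda h$ on each group.*

The proof is in Appendix C.

**Corollary 2.** *Form the groups from unlabeled contexts whose density is bounded below on $\mathcal X$. There is $\alpha'<\infty$ for which the following statements hold.*

- *(i) Suppose that Assumption 1 holds, and that Assumption 3 holds on all of $\mathcal X$ with $\rho=0$. Let labeled and test contexts have any common law. If $N\ge n^{\alpha'}$, rule (2) applied within groups satisfies $\mathbb E[R(\hat\pi)-R^*]\lesssim n^{-2/(2+r)}$.*
- *(ii) Consider an episodic Markov decision process with bounded rewards, fixed horizon, a fixed finite action set and any finite state space in $\mathcal X$. Suppose each optimal action-value function extends to a function on $\mathcal X$ that is $\lambda$-Lipschitz in each representation. If $N\ge n^{\alpha'}$, regret $\tilde O(n^{(r+1)/(r+2)})$ over $n$ episodes is achievable.*

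*Proof.* Take $h=\min\{1/2,n^{-1/(2+r)}\}$. For large $\alpha'$, a union bound over a grid shows that the pool is an $h^\alpha$-net with probability at least $1-1/n$.

For (i), sum Lemma 1 over groups to get a bound of order $h^2+h^{-r}/n$.

For (ii), we use the result of Dong et al. (2019). At fixed horizon, optimistic Q-learning with $S$ aggregate state-action classes has regret $\tilde O(\sqrt{Sn}+\epsilon n)$, where $\epsilon$ bounds the variation of optimal action values within a class. Here $S\lesssim h^{-r}$ and $\epsilon\le4\lambda h$. ∎

## 6 Concluding Remarks

Two representations can save far more labels than their linear overlap suggests. Moves that are invisible to one model or the other can be composed, and only the dimensions that no composition reaches must be learned from labels. For typical networks, these are the shared features.

Three questions remain open. The first is the sharp two-sample rate for expected risk. The second is whether the logarithm in Corollary 1 is needed. The third is whether the same unlabeled sample size suffices when approximation errors are bounded only in mean square.

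## Appendix A: Omitted Proofs in Section 3

### A.1 Proof of Lemma 2

Let $\psi_j=\psi_s$ for odd $j$ and $\psi_j=\psi_w$ for even $j$. Write $d_j$ for its dimension, $\psi_j'$ for its Jacobian and $E_j$ for the kernel of $\psi_j'$. On $(\Omega^*)^{t+1}$ define

$$F(x_0,\dots,x_t)=\big(\psi_j(x_j)-\psi_j(x_{j-1})\big)_{j=1}^t\in\mathbb R^q,\qquad q=\sum_{j=1}^t d_j.$$

The map $(x_0,F)$ is a submersion, because its Jacobian is block triangular with surjective diagonal blocks. Hence the set of exact chains, $\mathcal C=\{F=0\}$, is an analytic manifold.

**Step 1: almost every chain has rank at least $m$.** At a chain, let $U_j$ be the space of velocities of $x_j$ obtained by varying the chain within $\mathcal C$ with $x_0$ fixed. Then $U_0=\{0\}$ and

$$U_{j+1}=\psi_{j+1}'(x_{j+1})^{-1}\big(\psi_{j+1}'(x_j)\,U_j\big).$$

It follows that

$$E_j(x_j)\subseteq U_j\quad(j\ge1),\qquad\dim U_{j+1}=\dim\big(U_j+E_{j+1}(x_j)\big).\tag{4}$$

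Let $\mathcal Z\subseteq\mathcal C$ be the set where $\dim U_t<m$. The Jacobian of $(x_0,F,x_t)$ has rank $D+q+\dim U_t$, so $\mathcal Z$ is the zero set of an analytic function on $\mathcal C$. By Fact 1, it is null in $\mathcal C$ unless it has interior.

Suppose it has interior. Ranks are lower semicontinuous, so we can pass to an open subset of $\mathcal Z$ on which every $\dim U_j$ is constant. The $t>m$ numbers $\dim U_1\le\dots\le\dim U_t$ are all less than $m$. Hence $\dim U_j=\dim U_{j+1}$ for some $j\ge1$. By (4), $U_j$ then contains both kernels at $x_j$.

Fix $x_0$. By the constant rank theorem, $x_j$ locally sweeps out a submanifold with tangent spaces $U_j$. All the fields (1) are tangent to this submanifold, and so are their brackets. This forces $\dim U_j\ge m$, a contradiction. Thus $\mathcal Z$ is null.

**Step 2: a volume bound.** Fix a compact $Q\subset\Omega^*$, and let $\mathcal T_h=Q^{t+1}\cap\{|F|\le h\}$. Let $H(x_0)$ be a union of at most $\theta h^{-m}$ grid cubes of side $h$, depending measurably on $x_0$. We claim that for every $\eta>0$ and all sufficiently small $h$,

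$$\mathrm{vol}\big(\mathcal T_h\cap\{x_t\in H(x_0)\}\big)\le(\eta+C_{Q,\eta}\,\theta)\,h^q.\tag{5}$$

Cover the compact set $\mathcal Z\cap Q^{t+1}$ by finitely many relatively compact charts with coordinates $(y,F)$. In each chart, $\mathcal Z$ corresponds to a null set of values of $y$. Enclose this set in an open set of small measure. This produces an open neighborhood $O$ of $\mathcal Z\cap Q^{t+1}$ with $\mathrm{vol}(O\cap\mathcal T_h)\le\eta h^q$.

At each point of $(\mathcal C\cap Q^{t+1})\setminus O$, the functions $x_0$, $F$ and some $m$ coordinates of $x_t$ can be completed to a coordinate system. Finitely many bounded charts of this kind, with Jacobians bounded away from zero, cover this compact set. For small $h$, they cover $\mathcal T_h\setminus O$ as well.

In each such chart, $F$ ranges over a set of volume at most $(2h)^q$. Given $x_0$, the $m$ chosen coordinates range over a set of volume at most $\theta$. Fubini's theorem gives (5).

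**Step 3: application to the walk.** Fix $\gamma>0$, and choose $Q$ with $\mathrm{vol}(\mathcal X\setminus Q)\le\gamma/\kappa$. Call a weak cell, strong cell or atom *light* if its mass is less than $\gamma$ divided by the number of sets of its kind.

Outside an event of probability $(2t+2)\gamma$, the walk stays in $Q$, conditions on no light cell, and ends in an atom that is not light. Such paths lie in $\mathcal T_h$. Their joint density is at most

$$\kappa^{t+1}\prod_{j=1}^t\frac{Ch^{-d_j}}\gamma=C_\gamma h^{-q}.$$

If $\nu(\Gamma(x_0))\le c_\delta h^r$, then $\Gamma(x_0)$ contains at most $(Cc_\delta/\gamma)h^{-m}$ atoms that are not light. Let $H(x_0)$ be the union of their grid cubes in this case, and let it be empty otherwise. By (5), the probability in the lemma is at most

$$(2t+2)\gamma+C_\gamma\big(\eta+C_{Q,\eta}\,Cc_\delta/\gamma\big).$$

Choose $\gamma$, then $\eta$, then $c_\delta$ to make this at most $\delta$. None of these choices depends on $\nu$ or $\Gamma$. ∎

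### A.2 Proof of Lemma 3

**Case (b).** The atom of $x_j$ contains no sampled context with probability at most $Ch^{-D}/M$. If all $t+1$ atoms are occupied, each of the $\lfloor t/2\rfloor$ weak moves crosses at most one edge of the graph. Strong moves do not change the strong cell.

**Case (a).** Fix a small $\gamma>0$.

**Step 1: every large cut contains an edge.** For disjoint unions $S,S'$ of strong cells, a weak move goes from $S$ to $S'$ with probability

$$p(S,S')=\sum_ap_a,\qquad p_a=\frac{\nu(a\cap S)\,\nu(a\cap S')}{\nu(a)}.$$

The sum is over weak cells of positive mass. We show that, with probability at least $1-\gamma$, every pair with $p(S,S')\ge\gamma$ is joined by an edge.

It suffices to use a Poisson sample of mean $M'=M/2$, whose size exceeds $M$ with probability at most $2/M\le\gamma/2$. Put $u_a=M'\nu(a\cap S)$ and $v_a=M'\nu(a\cap S')$. The probability of no edge is

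$$\prod_a\big[1-(1-e^{-u_a})(1-e^{-v_a})\big]\le\exp\Big(-0.3\sum_a\min\{u_av_a,u_a,v_a\}\Big).$$

To check one factor, assume $u\le v$. If $u\le1$, use $1-e^{-s}\ge0.63\min\{s,1\}$. If $u>1$, the factor is at most $2e^{-u}\le e^{-0.3u}$.

We have $u_a,v_a\ge M'p_a$ and $u_av_a=M'^2\nu(a)p_a$. Cells with $\nu(a)<\gamma/(2A)$ contribute at most $\gamma/2$ to $p(S,S')$. The probability of no edge is therefore at most

$$\exp\Big(-0.15\,\gamma\min\Big\{M',\ \frac{\gamma M'^2}{2A}\Big\}\Big).$$

Since $A\ge B$, this is at most $3^{-B}\gamma/2$ when $M\ge C_\gamma\sqrt{AB}$. There are at most $3^B$ pairs $(S,S')$, so a union bound proves the claim. Condition on this event.

**Step 2: clusters of small diameter.** Discard the strong cells of mass less than $\gamma/B$. Pick a remaining cell and grow a ball around it in the remaining graph. Stop when the next layer has at most $\gamma$ times the mass of the ball. Remove the ball as a cluster, discard that layer, and repeat.

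Each ball has radius at most $\log(B/\gamma)/\log(1+\gamma)$. The discarded cells have total mass at most $2\gamma$. No edge joins distinct clusters.

**Step 3: the walk stays in its cluster.** Assign each cluster to $S$ or $S'$ by a fair coin. No edge joins $S$ to $S'$, so $p(S,S')<\gamma$ for every assignment. Averaging over the coins shows that a weak move goes between distinct clusters with probability at most $4\gamma$.

The whole walk therefore lies in one cluster with probability at least $1-6(t+1)\gamma$. Take $\gamma=\delta/(6t+7)$, and take $R$ at least twice the bound on the radius. ∎

## Appendix B: Omitted Proofs in Section 4

### B.1 Proof of Theorem 2

We prove a lower bound for each of the two terms of $\varepsilon(n,N)$.

**Step 1: reduction to guessing a sign.** Let $z_1,z_2$ have distinct optimal actions $w^1,w^2$. For a small constant $\beta>0$, let $P_\pm$ put mass $\frac12\pm\beta h$ on $z_1$ and the rest on $z_2$. Let $w_\pm$ be optimal for $P_\pm$, and put $g_k=\nabla c(w_-,z_k)$.

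A convex combination of $g_1$ and $g_2$ with positive weights vanishes. Hence

$$\|g_1-g_2\|=\|g_1\|+\|g_2\|\ge\mu\|w^1-w^2\|.$$

The gradient of the $P_+$-expected cost at $w_-$ is $2\beta h(g_1-g_2)$. By smoothness, $\|w_+-w_-\|\gtrsim h$.

In our instances, $P^*(x)\in\{P_+,P_-\}$. Guess the sign whose optimal action is nearer to $\hat\pi(x)$. A wrong guess implies $e(\hat\pi,x)\gtrsim h^2$. It therefore suffices to find a prior under which every guess errs with probability at least $1/4$.

We use a flipping argument. Let the parameter be uniform on a finite set, and count the test context as part of the data. For each data set, suppose there is an involution on a subset of the parameters that reverses the sign at the test context. Suppose also that, with probability at least $3/4$, it is defined at the true parameter and retains at least half of the likelihood. Then

$$\mathbb P(\text{error})\ge\tfrac12\big(\tfrac34-\mathbb P(\text{error})\big),$$

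so $\mathbb P(\text{error})\ge1/4$.

Suppose a flip changes the signs of $\ell$ labeled contexts. Given the contexts and the parameter, the log-likelihood ratio of the outcomes is a sum of $\ell$ independent terms of size $O(h)$ and mean $O(h^2)$. It is therefore close to zero with probability close to one whenever $h^2\,\mathbb E\ell$ is small.

**Step 2: local geometry.** On $\Omega^*$, the distribution $\mathcal L$ is involutive of rank $m$. By Frobenius' theorem, near an interior point of $\mathcal X\cap\Omega^*$ there is a submersion $\zeta$ to $\mathbb R^r$ whose kernel is $\mathcal L$.

Since $\mathcal L$ contains both kernels, $\zeta$ is locally a smooth function of $\psi_w$, and also of $\psi_s$. Thus, on a small closed ball $O$,

$$|\zeta(x)-\zeta(x')|\lesssim\min\{|\phi_w(x)-\phi_w(x')|,\ |\phi_s(x)-\phi_s(x')|\}.\tag{6}$$

Under the uniform law on $O$, each of $\zeta,\psi_w,\psi_s$ has a bounded density. In each of the three ranges, shrink every grid cube of side $h$ concentrically by a fixed factor close to one. Call the shrunken cubes *boxes*. We choose the factor so that the boxes of each map miss at most a quarter of the mass. Distinct boxes are at distance at least $ch$.

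**Step 3: the label term.** Let $\nu$ be uniform on the points of $O$ whose $\zeta$-value lies in a box. Give the boxes independent uniform signs, and let $P^*(x)$ have the sign of the box of $\zeta(x)$. If $r=0$, there is a single box. By (6), Assumption 3 holds with $\rho=0$ when $\beta$ is small.

Flip the sign of the test box. Here $\mathbb E\ell\lesssim nh^r$, so Step 1 applies with $h=c\,n^{-1/(2+r)}$.

**Step 4: the unlabeled term.** Let $\nu_0$ be uniform on the points of $O$ for which $\psi_w(x)$ lies in a box $a(x)$ and $\psi_s(x)$ lies in a box $b(x)$. Call these weak and strong boxes. Let $p_{ab}$ be the $\nu_0$-probability of the pair $(a,b)$. Then

$$\sum_bp_{ab}\lesssim h^{d_w},\qquad\sum_ap_{ab}\lesssim h^{d_s}.$$

Give the weak boxes signs $\sigma_a$ and the strong boxes signs $\tau_b$. Let $\nu_{\sigma,\tau}$ be $\nu_0$ conditioned on $\sigma_{a(x)}=\tau_{b(x)}$, and let $P^*(x)$ have this common sign. Two contexts of opposite signs lie in different boxes in both representations. Hence Assumption 3 holds with $\rho=0$ when $\beta$ is small.

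The normalizing constant is

$$Z=\tfrac12+\tfrac12\sum_{a,b}p_{ab}\sigma_a\tau_b.$$

For independent uniform signs, its variance is $O(h^{d_w})$. Our prior is uniform on $\{Z\ge1/4\}$. For small $h$, this conditioning at most doubles probabilities, and $Z\ge1/3$ with probability close to one. Also $\nu_{\sigma,\tau}\le4\nu_0$, so Assumption 2 holds once $\kappa\ge8/\mathrm{vol}(O)$.

Let $M=n+N+1$ count all contexts, including the test context. Put

$$h=c\min\big\{n^{-1/(2+d_s)},\ M^{-2/(d_w+d_s)}\big\},\qquad\eta=Mh^{(d_w+d_s)/2}.$$

We can make $\eta$ as small as we like by decreasing $c$. Since $d_w\ge d_s$, we have $Mh^{d_w}\le\eta$.

Let $b^*$ be the strong box of the test context, and let $J$ be the set of those among the $M$ contexts that lie in it. Then $\mathbb E\#J\lesssim1+Mh^{d_s}$. The flip reverses $\tau_{b^*}$ and the signs of all weak boxes occupied by $J$. These boxes depend only on the data. The flip is therefore an involution on the parameters for which the old and new normalizers, $Z$ and $Z'$, are both at least $1/4$.

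We check the likelihood in three parts.

*Support.* By a union bound, the probability that a context in $J$ shares its weak box with another of the $M$ contexts is

$$O\big((1+Mh^{d_s})Mh^{d_w}\big)=O(\eta).$$

Outside this event, all contexts remain in the support after the flip, and their likelihood is multiplied by $(Z/Z')^M$.

*Normalizer.* Flipping $\tau_{b^*}$ first and the weak signs afterwards gives

$$|Z'-Z|\le\Big|\sum_ap_{ab^*}\sigma_a\Big|+Ch^{d_w}\#J.$$

For a fixed $b$ and independent signs, $\sum_ap_{ab}\sigma_a$ has mean zero and variance $\sum_ap_{ab}^2\lesssim h^{d_w+d_s}$. Moreover, $\mathbb P(b^*=b\mid\sigma,\tau)\le4\sum_ap_{ab}$. Therefore $M\,\mathbb E|Z'-Z|\lesssim\eta$. With probability close to one, $Z'\ge1/4$ and $(Z/Z')^M\ge0.8$.

*Outcomes.* Here $h^2\,\mathbb E\ell\lesssim nh^{2+d_s}$ is small. The likelihood ratio of the outcomes is at least $0.8$ with probability close to one.

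Step 1 now applies for small $c$. Taking the larger of the bounds from Steps 3 and 4 proves the theorem. ∎

### B.2 Proof of Theorem 3

All the fields (1) annihilate $\zeta$, and so do their brackets. Hence $r\ge k$.

For the reverse inequality, put $p=D-k$ and form the fields (1) with $\psi=\phi$. Consider the following property at a point $x$: both mappings have full rank, and some $p$ of the fields and their iterated brackets are independent.

If this property holds for one choice of weights, a certain product of minors is nonzero there. That product is analytic in the weights, so the property holds for almost all weights by Fact 1. It therefore suffices to find one example.

The property is stable under small smooth perturbations. Both the property and the network class are invariant under invertible affine changes of the input. At a regular point $x^0$ of $\zeta$, the maps $(\zeta(x^0+sx)-\zeta(x^0))/s$ converge smoothly on compact sets to a linear map as $s\to0$. We may thus assume that $\zeta$ is a coordinate projection, with remaining coordinates $y_1,\dots,y_p$. Since $\tanh(sy)/s\to y$, we may also use linear hidden units.

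First let $d_w=d_s=D-1$. With $f_j(y_1)=\tanh(y_1+j)$, take the network outputs to be

$$(y_j)_{j=2}^p\qquad\text{and}\qquad\big(y_j-f_j(y_1)\big)_{j=2}^p.$$

Each network uses fewer than $2D$ units. The two kernels are spanned by

$$X=\partial_{y_1},\qquad Y=\partial_{y_1}+\sum_{j=2}^pf_j'\,\partial_{y_j}.$$

The fields $Y-X$, $[X,Y]$, $[X,[X,Y]],\dots$ equal $\sum_jf_j^{(i)}\partial_{y_j}$ for $i=1,2,\dots$

The functions $f_j'$ have distinct complex poles, so they are linearly independent. Being analytic, they have a nonzero Wronskian at some point. At that point, $X$ and the first $p-1$ of these fields are independent.

For smaller $d_w$ or $d_s$, delete outputs. This preserves full rank and only enlarges the kernels. ∎

## Appendix C: Proof of Theorem 4

In this appendix, a *chain* is a sequence in $\mathcal X$ whose consecutive points have equal $\phi_w$ or equal $\phi_s$. We show that chains of polynomial length lead from near any point to near a fixed $r$-dimensional set. "Definable" is used in the sense of Fact 2.

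**Step 1: the target set.** Choose $Y_1,\dots,Y_m$ among the fields (1) and their iterated brackets so that they are independent somewhere. Let $P$ be their Gram determinant multiplied by $\prod_ix_i(1-x_i)$. The set $O=\{x\in\mathcal X:P(x)\ne0\}$ is open, and it is dense in $\mathcal X$. For $v\in\mathbb R^D$, put

$$\Psi(x)=P(x)^{-2}+\langle v,x\rangle,\qquad S=\{x\in O:\ Y_1\Psi(x)=\dots=Y_m\Psi(x)=0\}.$$

The function $\Psi$ is bounded below and has compact sublevel sets in $O$.

The map $(x,v)\mapsto(Y_i\Psi(x))_{i\le m}$ is a submersion, because its derivative in $v$ has rows $Y_i(x)$. By the parametric Sard theorem, we can fix $v$ so that $S$ has dimension at most $r$. The set $S$ is bounded and definable. By Fact 3, it is covered by $Ch^{-r}$ balls of radius $h$ centered in $\mathcal X$.

**Step 2: descent along chains.** If $x\in O\setminus S$, then $Y_i\Psi(x)\ne0$ for some $i$. By Fact 4, a composition of at most $\ell$ short flows of the fields (1) strictly decreases $\Psi$ at $x$. Here $\ell$ depends only on $Y_1,\dots,Y_m$. Each flow preserves one representation, so the composition gives a chain.

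By continuity, the same composition decreases $\Psi$ by a fixed positive amount near $x$. Hence the definable function

$$\Delta(x)=\Psi(x)-\inf\{\Psi(y):\ y\in O\text{ is reached from }x\text{ by a chain of at most }\ell\text{ steps}\}$$

is locally bounded away from zero on $O\setminus S$. Its infimum over the compact set

$$\{x\in O:\ \Psi(x)\le1/u,\ \mathrm{dist}(x,S)\ge u\}$$

is therefore positive. This infimum, truncated at one, is a definable function of $u$. By Fact 2, it is at least $u^{\alpha_1}$ for some $\alpha_1$ and all small $u$.

Next consider

$$\sup_{x\in\mathcal X}\ \inf\{\Psi(y):\ y\in O,\ |y-x|\le h\}.$$

This is finite by density and compactness, and it is definable in $h$. It is thus at most $h^{-\alpha_2}$ for some $\alpha_2\ge1$ and all small $h$.

Take $u=h^{\alpha_2}$. From any $x\in\mathcal X$, move a distance at most $h$ to a point with $\Psi\le1/u$. Then use chains of at most $\ell$ steps to decrease $\Psi$ by at least $u^{\alpha_1}/2$ at a time, until the current point is within $u$ of $S$. This takes at most $h^{-\alpha_3}$ steps for some $\alpha_3$. The endpoint is within $2h$ of one of the ball centers from Step 1.

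**Step 3: following the chain in the pool.** Suppose the pool is an $h^{\alpha_3+1}$-net. Start Step 2 at a pool context, and replace every later point, including the ball center, by a nearest pool context. Each chain step now has length $O(h^{\alpha_3+1})$ in one representation. The initial and final moves have length $O(h)$.

The pool is therefore covered by $Ch^{-r}$ sets of $\hat d$-diameter $O(h)$. Applying this with a small constant multiple of $h$, and enlarging $\alpha$, makes the diameters at most $h$ for every $h\le1/2$. Each such set contains at most one group center, which bounds the number of groups.

Finally, a function that is $\lambda$-Lipschitz in both representations is $\lambda$-Lipschitz for $\hat d$ on the pool. For large $\alpha$, every context is within $\phi_s$-distance $h$ of the pool. The value of the function at any context is thus within $2\lambda h$ of its value at the group center. ∎

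## Appendix D: Standard Facts

**Fact 1.** An analytic function on a connected analytic manifold either vanishes identically or has a null zero set.

**Fact 2** (van den Dries and Miller 1996). Call a set or function *definable* if it is globally subanalytic. Semialgebraic sets are definable, as are restrictions to a closed cube of functions analytic on a neighborhood of it. Definability is preserved by first-order definitions, including images, infima and suprema. A definable $f:(0,1)\to(0,\infty)$ satisfies $u^\alpha\le f(u)\le u^{-\alpha}$ for some $\alpha$ and all small $u$.

**Fact 3** (Yomdin and Comte 2004). A bounded definable set of dimension at most $d$ meets $O(h^{-d})$ grid cubes of side $h\le1$. This applies to the image of a cube under an analytic map of rank at most $d$.

**Fact 4** (the commutator formula; see Montgomery 2002). Let $Y$ be an iterated bracket of length $k$ of smooth vector fields. For either sign, some composition of their flows for times $\pm s$ sends $x$ to $x\pm s^kY(x)+o(s^k)$ as $s\downarrow0$. The number of flows is bounded in terms of $k$.
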